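# Girth and the Minimax Edge Strength in Bounded-Degree Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional graphical models are usually fitted after truncating each curve to finitely many principal components, and truncation creates false edges. We show that the unavoidable cost of this effect depends on the length of the shortest cycle that the graph may contain. We consider $n$ fully observed copies of $p$ Gaussian curves with a bounded-degree graph, a well-conditioned correlation operator and eigenvalues that decay at least polynomially. We assume that dependence beyond the first $m$ components is $O(m^{-s})$, and that no edge is concentrated on components of high order. For graphs of girth at least $r+1$, and $\log p$ at most a small multiple of $n$, the smallest edge strength permitting exact recovery has order $(\log p/n)^{1/2}+n^{-rs}$. A second lower bound shows that the transition at $s=1/(2r)$ persists when every marginal covariance function is known. The optimal rate is attained by retaining a number of components proportional to $n$ and rejecting edges that close short cycles.

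*Some key words*: Functional data; Girth; Graph recovery; Minimax lower bound; Spherical integral; Truncation bias.

## 1 Introduction

A functional graphical model has one node for each of $p$ random curves, and joins two nodes when their curves are dependent given all the others. Qiao, Guo and James (2019), henceforth QGJ, estimate this graph by applying a group-penalized likelihood to $M$ principal component scores per curve. When the eigenvalues decay like $k^{-\beta}$, their guarantee needs edges of strength $M^{2+\beta}(\log p/n)^{1/2}$. It also needs every edge to dominate a truncation bias, which they control by requiring the dependence between retained and discarded scores to decay quickly. For scalar nodes and bounded degree, the optimal strength is $(\log p/n)^{1/2}$ (Wang et al., 2010; Misra et al., 2020).

We ask how far the decay requirement can be relaxed before the scalar rate is lost, and what rate replaces it. Suppose that dependence beyond the first $m$ standardized scores is $O(m^{-s})$. A false edge appears when dependence passes between two nodes through the discarded scores along a path, and each edge of that path costs a factor $M^{-s}$. If short cycles are excluded, the false edges produced by short paths can be recognized and removed. Those produced by long paths cannot, but they are weak.

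We turn this observation into matching bounds. Recall that the *girth* of a graph is the length of its shortest cycle. For girth at least $r+1$, the minimax edge strength has order

$$
\sqrt{\frac{\log p}{n}}+n^{-rs}. \tag{1}
$$

This holds for $\log p\le cn$ under the conditions of Section 4. Besides the decay just described, these require bounded degree, a well-conditioned correlation operator, at least polynomial eigenvalue decay, and edges that are not concentrated on components of high order. When $p$ is at most polynomial in $n$, the scalar rate is therefore attainable exactly when $s\ge 1/(2r)$. The threshold is $1/4$ without any restriction on cycles, $1/6$ for triangle-free graphs and $1/10$ for girth six. For forests, any $s>0$ suffices. We also prove that the threshold is unchanged if all eigenvalues and eigenfunctions are known.

Several later methods allow infinite-dimensional curves. They use partial separability (Zapata et al., 2022), neighbourhood selection (Zhao et al., 2024) or an operator version of the graphical lasso (Waghmare et al., 2025), and give sufficient conditions for recovery. Lundborg et al. (2022) show that some restriction is needed, since conditional independence of unrestricted Gaussian curves has no test with power exceeding its size.

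The closest work is that of Li et al. (2026). In a model with a known reference covariance, they bound the truncation bias by the square of the omitted interactions, and show that this order is attained by a path and a triangle with the same truncated law. This is the population version of our case $r=2$. They also obtain minimax rates for estimating the interaction operators, and sufficient conditions for recovering the graph. Girth has been used to learn scalar models with latent nodes (Anandkumar and Valluvan, 2013). We know of no earlier result in which it determines a minimax exponent for functional data.

Section 2 defines edge strength and its estimator, and Section 3 gives the recovery algorithm. The upper and lower bounds are stated in Section 4, and their limitations are discussed in Section 5. Appendix A contains the example behind the lower bounds. The proofs are in Appendix B.

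## 2 Methodology

### 2.1 Functional Graphical Models

We observe independent copies $(g_{i1},\ldots,g_{ip})$, $i=1,\ldots,n$, of a centred Gaussian element $(g_1,\ldots,g_p)$ of $L^2[0,1]^p$. Write the Karhunen–Loève expansions as

$$
g_{ij}=\sum_{k\ge1}\lambda_{jk}^{1/2}\xi_{ijk}\phi_{jk},\qquad \lambda_{j1}\ge\lambda_{j2}\ge\cdots>0,
$$

with standard normal scores $\xi_{ijk}$. Put $\xi_{ij}=(\xi_{ijk})_{k\geq1}$ and $\Lambda_j=\mathrm{diag}(\lambda_{j1},\lambda_{j2},\ldots)$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\Pi_m$ for the projection of $\ell^2$ onto its first $m$ coordinates.

Let $R=(R_{jl})$ be the covariance of all the standardized scores, so that $R_{jj}=I$. We assume that $R$ is a bounded operator on $(\ell^2)^p$ with bounded inverse $Q$. The conditional covariance of the scores at nodes $j$ and $l$, given the other curves, is the inverse of the corresponding $2\times2$ block of $Q$. Hence the edge set is

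$$
E=\{\{j,l\}:j\ne l,\ Q_{jl}\ne0\};
$$

see also Waghmare et al. (2025). We write $j\sim l$ when $\{j,l\}\in E$.

We measure edges on the scale of the curves, by

$$
W_{jl}=\Lambda_j^{1/2}Q_{jl}\Lambda_l^{1/2},\qquad w_{jl}=\|W_{jl}\|_F. \tag{2}
$$

We identify $W_{jl}$ with the kernel having these coefficients in the system $\phi_{jk}\otimes\phi_{lm}$. The precision blocks of QGJ are $\Omega_{jl}=\Lambda_j^{-1/2}Q_{jl}\Lambda_l^{-1/2}$. Thus $w_{jl}$ is at least $\lambda_{jm}\lambda_{lm}$ times the Frobenius norm of the leading $m\times m$ part of $\Omega_{jl}$.

### 2.2 Estimating the Edge Kernels

Fix integers $d,r\ge2$, which will describe the degree and the girth. Set

$$
h=d^r,\qquad N=\lfloor n/4\rfloor,\qquad M=\lfloor N/(4h)\rfloor,
$$

and take four disjoint batches $I_0,\ldots,I_3$ of $N$ observations. At each node, compute all $M$ uncentred principal component functions of the first $M$ curves in $I_0$. Let $\mathbf a_{ij}\in\mathbb R^M$ contain the scores of $g_{ij}$ on these functions. Only their span will matter, so we never need an individual eigenfunction to be estimated well.

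For a set $S$ of at most $2h$ nodes, let $\mathbf a_{iS}$ stack the vectors $\mathbf a_{ij}$, $j\in S$. Define

$$
\widehat\Theta^S=(N-M|S|-1)\Big(\sum_{i\in I_1}\mathbf a_{iS}\mathbf a_{iS}^T\Big)^{-1},
\qquad
\widehat F_j^{(b)}(t)=\frac1N\sum_{i\in I_b}g_{ij}(t)\mathbf a_{ij}\quad(b=2,3).
$$

For $j,l\in S$, a candidate estimator of $W_{jl}$ is

$$
\widehat W^S_{jl}(t,t')=\widehat F_j^{(2)}(t)^T\,\widehat\Theta^S_{jl}\,\widehat F_l^{(3)}(t'). \tag{3}
$$

## 3 Computation

Algorithm 1 selects a conditioning set for each pair and then assembles the graph. Its first step looks for a set whose estimate is stable under enlargement, in the spirit of Goldenshluger and Lepski (2011) and Misra et al. (2020). Its last step is a version of the greedy spanner construction of Althöfer et al. (1993).

**Algorithm 1** Graph recovery at edge strength $\kappa$

1. For each $j<l$, let $\mathcal S$ be the family of sets of at most $h$ nodes that contain $j$ and $l$. Choose
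$$
\widehat S\in\arg\min_{S\in\mathcal S}\ \max_{T\in\mathcal S}\|\widehat W_{jl}^{S\cup T}-\widehat W_{jl}^S\|_F,
$$
and put $\widehat W_{jl}=\widehat W_{jl}^{\widehat S}$ and $\widehat w_{jl}=\|\widehat W_{jl}\|_F$.
2. List the pairs with $\widehat w_{jl}\ge\kappa/2$ in decreasing order of $\widehat w_{jl}$.
3. Start with $\widehat E=\emptyset$. Add each listed pair in turn, unless its nodes are already joined in $\widehat E$ by a path of at most $r-1$ edges.

The algorithm inverts $O(p^{2h})$ matrices of order at most $n$. Its cost is polynomial for fixed $d$ and $r$, but its purpose is to establish the optimal rate and we do not propose it for routine use.

## 4 Theoretical Properties

Fix $\beta>1$, $s>0$ and $L\ge2^{\beta+1}$. Throughout, $c$ and $C$ denote positive constants that depend only on $(\beta,s,L,d,r)$ and may change from line to line.

**Condition 1** *For every $j$, $\lambda_{j1}\le L$ and $\lambda_{jk}\le L(m/k)^\beta\lambda_{jm}$ whenever $m\le k$.*

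**Condition 2** *$L^{-1}I\preceq R\preceq LI$.*

**Condition 3** *$\|(I-\Pi_m)Q_{jl}\|\le Lm^{-s}$ for all $m\ge1$ and $j\ne l$.*

Condition 1 covers $\lambda_{jk}\asymp k^{-\beta}$ as well as exponential decay, and requires no eigengap. Condition 3 plays the role of the bias condition in QGJ, with which it is compared in Appendix A.2.

Our first result describes how the estimation error depends on the graph. Define

$$
b_{jl}=\max_\pi\ \min_{\{u,v\}\in\pi}\|Q_{uv}\|,
$$

where $\pi$ ranges over the paths in $E$ from $j$ to $l$ with at most $r-1$ edges. Set $b_{jl}=0$ if there is no such path.

**Theorem 1** *Suppose that Conditions 1–3 hold and that $E$ has maximum degree at most $d$. Let $0<\delta<1$ and $\log(p/\delta)\le cn$. Then, with probability at least $1-\delta$, for all $j<l$,*

$$
\|\widehat W_{jl}-W_{jl}\|_F\le C\Big\{\sqrt{\frac{\log(p/\delta)}n}+n^{-rs}+n^{-s}b_{jl}\Big\}. \tag{4}
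$$

The last term vanishes for nodes at distance $r$ or more. For closer nodes, it is small relative to every edge on some short path between them. Two further conditions let us exploit this.

**Condition 4** *$E$ has maximum degree at most $d$ and no cycle of length $r$ or less.*

**Condition 5** *Every edge $\{j,l\}$ satisfies (i) $w_{jl}\ge\kappa$ and (ii) $\|Q_{jl}\|\le Lw_{jl}$.*

For $r=2$, Condition 4 restricts only the degree. Condition 5(ii) prevents an edge from being carried almost entirely by components of small variance. Let $\mathcal P(\kappa)$ be the class of laws satisfying Conditions 1–5.

**Theorem 2** *Let $0<\delta<1$, $\log(p/\delta)\le cn$ and $\kappa\ge C[\{\log(p/\delta)/n\}^{1/2}+n^{-rs}]$. For every law in $\mathcal P(\kappa)$, Algorithm 1 returns $E$ with probability at least $1-\delta$.*

No estimator can improve on this by more than a constant factor.

**Theorem 3** *Let $p\ge r+1$, $\log p\le n$ and $\kappa\le c\{(\log p/n)^{1/2}+n^{-rs}\}$. Every estimator $\widetilde E$ based on the complete curves satisfies*

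$$
\sup_{\mathbb P\in\mathcal P(\kappa)}\mathbb P(\widetilde E\ne E)\ge1/3 .
$$

Theorems 2 and 3 show that (1) is the order of the smallest $\kappa$ at which the error probability can be held below $1/4$. A forest of degree at most $d$ satisfies Condition 4 for every $r$, so choosing $r\ge1/(2s)$ gives the scalar rate for forests.

The proof of Theorem 3 uses unknown eigenfunctions, and eigenvalues that fall sharply after index $n+2$. The eigenvalue conditions of QGJ permit such a fall. One might nevertheless suspect that the loss of the scalar rate is caused by this choice. The next theorem shows that it is not. Put $\psi_k(t)=\sqrt2\cos(\pi kt)$, and let $\mathcal P_0(\kappa)$ consist of the laws in $\mathcal P(\kappa)$ with $\lambda_{jk}=k^{-\beta}$ and $\phi_{jk}=\psi_k$ for all $j$ and $k$.

**Theorem 4** *Let $s<1/(2r)$, $p\ge r+1$, $n\ge C$ and $\kappa\le c\,n^{-2rs/(2rs+1)}$. Every estimator $\widetilde E$ satisfies*

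$$
\sup_{\mathbb P\in\mathcal P_0(\kappa)}\mathbb P(\widetilde E\ne E)\ge1/3 .
$$

The exponent $2rs/(2rs+1)$ is below $1/2$ precisely when $s<1/(2r)$. For $r=2$ it is the familiar exponent for quadratic functionals (Bickel and Ritov, 1988). For larger $r$, the proof must hide a whole chain of dependent scores, although parts of the chain may be easy to detect.

Finally, the benefit of large girth is lost if Condition 5(ii) is dropped.

**Proposition 1** *Remove Condition 5(ii) from the definition of $\mathcal P(\kappa)$, and let $p\ge3$ and $\kappa\le cn^{-2s}$. Then every estimator has worst-case error probability at least $1/3$, even if $E$ is known to be a path with two edges.*

## 5 Discussion

Three questions remain. First, when the marginal covariances are known, $p$ is fixed and $s<1/(2r)$, our results place the minimax exponent between $rs$ and $2rs/(2rs+1)$. We have located the transition in that problem, but not the exact rate below it.

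Second, our constants depend on $d$ and $r$. Allowing either to grow would require a less wasteful choice of conditioning sets.

Third, Algorithm 1 retains a number of components proportional to $n$, and so relies on fully observed curves. Appendix A.1 shows that the first $M$ true scores alone cannot give recovery below strength $cM^{-rs}$, whatever the sample size. It would be useful to find the corresponding dependence on girth for discretely observed, noisy curves.

## A Appendix

### A.1 A Path and a Cycle

We first construct two Gaussian laws for a vector $(y_0,\ldots,y_r)$. Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is small and depends only on $r$, and put $\theta=\epsilon^r$.

Under the *plus law*, the vector is a stationary Markov chain with unit variances and one-step correlation $\epsilon$. Its precision matrix $J^+$ is tridiagonal, with $J^+_{k-1,k}=-\epsilon/(1-\epsilon^2)$. The endpoints have correlation $\theta$.

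To obtain the *minus law*, keep the law of $(y_0,y_r)$, but draw the interior variables from their plus conditional law given $(y_0,-y_r)$. If $f_+$ is the plus density, the resulting density is

$$
f_+(y_0,\ldots,y_{r-1},-y_r)\exp\{2\theta y_0y_r/(1-\theta^2)\}.
$$

The regression coefficients of an interior variable on the endpoints are bounded, so reversing one of them changes its variance by $O(\theta)$. Rescale the interior variables to have unit variance, and call the resulting precision matrix $J^-$. The two laws have the following properties.

(a) All variances are one, and $(y_0,y_r)$ has the same distribution under both laws.

(b) The graph of $J^+$ is the path $0,1,\ldots,r$. The graph of $J^-$ is the cycle that closes this path, with $|J^-_{0r}|\ge\epsilon^r$. All off-diagonal entries are at most $2\epsilon$ in modulus, and $\|J^\pm-I\|\le C\epsilon\le1/2$.

(c) The diagonal entries and the entries $(k-1,k)$ of $J^-$ are within $C\epsilon^r$ of those of $J^+$, after the sign of entry $(r-1,r)$ is reversed.

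We now place these vectors inside curves. Label $r+1$ of the nodes $0,\ldots,r$. Take any marginal covariances satisfying Condition 1 with $\lambda_{j1}=1$ and $\lambda_{j2}=2^{-\beta}$. Let $K\ge3$ satisfy $2\epsilon\le K^{-s}$, and let $u_1,\ldots,u_{r-1}$ be unit vectors in $\mathbb R^{K-2}$. Specify the standardized scores in three independent groups.

- The first scores at nodes $0,\ldots,r$ form a stationary Markov chain with one-step correlation $1/2$.
- The second scores at nodes $0$ and $r$ are $y_0$ and $y_r$. At an interior node $k$, the component of scores $3,\ldots,K$ in direction $u_k$ is $y_k$.
- All remaining orthogonal components, at all $p$ nodes, are independent standard normal variables.

The plus law gives a path, and the minus law gives a cycle of length $r+1$. In both cases the spectrum of $R$ lies in $[1/3,3]$. For $j\neq l$, the norm $\|(I-\Pi_m)Q_{jl}\|$ is at most $2\epsilon$ when $1\le m<K$, and is zero when $m\ge K$. Each path edge has $w_{jl}\ge\|Q_{jl}\|=2/3$. The closing edge has $w_{0r}=2^{-\beta}\|Q_{0r}\|\ge2^{-\beta}\epsilon^r$. Therefore

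$$
\text{both laws belong to }\mathcal P(2^{-\beta}\epsilon^r). \tag{5}
$$

As a first application, take any truncation level $M\geq2$. Let $K=M+1$, make each interior variable the $K$th score, and take $\epsilon=cM^{-s}$. The first $M$ scores then have the same joint law in both models, while the values of $W_{0r}$ differ by at least $cM^{-rs}$.

### A.2 Remarks on the Conditions

Condition 3 of QGJ bounds $\|\Pi_M\Omega_{jl}(I-\Pi_M)\|_F$ by $O(M^{-\nu})$ for some $\nu>0$. Under their eigenvalue assumptions, this implies

$$
\|\Pi_MQ_{jl}(I-\Pi_M)\|_F=O(M^{-\nu-\beta/2}).
$$

Their decay exponent on the standardized scale therefore exceeds $1/2$, whereas our threshold is $1/(2r)$.

The two sets of assumptions are not nested. Our Condition 3 holds at every truncation level and also covers dependence between two discarded scores. We bound the degree, impose Conditions 2 and 5(ii), and measure strength by (2). On the other hand, we need no finite intrinsic dimension, eigengap or irrepresentability condition. In all our lower bound examples, every edge already has the required strength in the leading $2\times2$ part of its block.

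## B Proofs of Technical Details

The proofs use four lemmas, which are stated and proved in Sections B.6–B.9.

### B.1 Proof of Theorem 1

We may assume $s\le1/2$. Indeed, for larger $s$ the bound (4) with $s=1/2$ is already dominated by its first term. By taking $c$ small, we may also assume that $n$ exceeds any given constant.

Number the observations so that the first $M$ curves of $I_0$ are $1,\ldots,M$. Let $\widehat P_j$ be the orthogonal projection of $\ell^2$ onto the span of $\Lambda_j\xi_{1j},\ldots,\Lambda_j\xi_{Mj}$. Since $\langle g_{ij},g_{i'j}\rangle=\xi_{ij}^T\Lambda_j\xi_{i'j}$, for $i\notin I_0$ the vector $\mathbf a_{ij}$ is an invertible linear function of $\widehat P_j\xi_{ij}$.

For a block diagonal orthogonal projection $P=\mathrm{diag}(P_u)$, let $Q^P$ be the inverse of $PRP$ on the range of $P$, extended by zero. Then $\|Q^P\|\le L$. Given $S$, take $P_u=\widehat P_u$ for $u\in S$ and $P_u=0$ otherwise, and put

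$$
W^S_{jl}=\Lambda_j^{1/2}Q^P_{jl}\Lambda_l^{1/2}.
$$

There are at most $p^{2h}$ triples $(j,l,S)$ with $j,l\in S$ and $|S|\le2h$. Apply Lemma 3 with $t=\lceil2h\log p+\log(2/\delta)\rceil$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all these triples satisfy

$$
\|\widehat W^S_{jl}-W^S_{jl}\|_F\le C\{\log(p/\delta)/n\}^{1/2}.
$$

By Lemma 2 and another union bound, with probability at least $1-\delta/2$ all the projections $\widehat P_u$ satisfy the inequalities (11) of Lemma 1 with $\epsilon=Cn^{-s}\le1$. We work on the intersection of these two events.

Fix $j<l$. Let $S^*$ consist of $l$ and all nodes within distance $r-1$ of $j$. Then $|S^*|\le2+d+\cdots+d^{r-1}\le h$. By Lemma 1, every $S\supseteq S^*$ with $|S|\le2h$ satisfies $\|\widehat W^S_{jl}-W_{jl}\|_F\le\Delta$, where $\Delta$ has the form of the right side of (4).

The criterion in Step 1 of Algorithm 1 is thus at most $2\Delta$ at $S^*$, and hence also at $\widehat S$. Taking $T=S^*$ gives

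$$
\|\widehat W_{jl}-W_{jl}\|_F\le\|\widehat W^{\widehat S}_{jl}-\widehat W_{jl}^{\widehat S\cup S^*}\|_F+\|\widehat W_{jl}^{\widehat S\cup S^*}-W_{jl}\|_F\le3\Delta. \qquad\square
$$

### B.2 Proof of Theorem 2

With suitable constants, Theorem 1 shows that with probability at least $1-\delta$ all pairs satisfy

$$
|\widehat w_{jl}-w_{jl}|\le\frac\kappa8+\frac{b_{jl}}{8L}. \tag{6}
$$

Let $e=\{j,l\}$ be an edge. By Condition 4, it is the only path from $j$ to $l$ with at most $r-1$ edges. Thus $b_{jl}=\|Q_{jl}\|\le Lw_e$, and (6) gives $\widehat w_e\ge3w_e/4$. In particular, every edge is listed in Step 2.

Now let $\{j,l\}$ be a listed pair that is not an edge. By (6), $b_{jl}>0$. Take a path attaining $b_{jl}$. Each of its edges $e$ has $w_e\ge\max(\kappa,b_{jl}/L)$, so

$$
\widehat w_{jl}\le w_e/4<\widehat w_e .
$$

The whole path therefore precedes $\{j,l\}$ in the list.

We argue by induction along the list. Suppose that all decisions so far are correct. A true edge is accepted, since otherwise $E$ would contain a cycle of length at most $r$. A false edge is rejected, since the path just found has already been accepted. Hence $\widehat E=E$. $\square$

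### B.3 Proof of Theorem 3

We use the usual testing bound. Suppose that two priors are supported on laws with disjoint sets of graphs, and that their mixture distributions for the data are within total variation distance $1/3$. Then every estimator has worst-case error probability at least $1/3$. It suffices to treat the two terms of the rate separately.

**The term $(\log p/n)^{1/2}$.** Take eigenvalues $k^{-\beta}$ and eigenfunctions $\psi_k$ at every node. Under the first prior, the curves are independent. Under the second, choose one of $\lfloor p/2\rfloor$ disjoint pairs uniformly and give its first scores correlation $\theta$, where $\theta^2=\log p/(16n)$. These laws belong to $\mathcal P(\theta)$. The $\chi^2$ divergence of the second mixture from the first is

$$
\frac{(1-\theta^2)^{-n}-1}{\lfloor p/2\rfloor}\le\frac{p^{1/8}-1}{\lfloor p/2\rfloor}\le\frac14 .
$$

Their total variation distance is therefore at most $1/4$.

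**The term $n^{-rs}$.** Use Appendix A.1 with $K=n+3$ and $\epsilon=\min(\epsilon_0,1/2)K^{-s}$. At the nodes that are not interior, take eigenvalues $m^{-\beta}$ and eigenfunctions $\psi_m$. At an interior node $k$, whose first two scores are $\xi_{k1}$ and $\xi_{k2}$, set

$$
\begin{aligned}
g_k={}&\xi_{k1}\psi_1+2^{-\beta/2}\xi_{k2}\psi_2+\sum_{m=3}^{n+2}z_{km}\psi_m\\
&+(v_k^Tz_k+\eta y_k)\psi_K+\frac\eta2\sum_{m>K}(K/m)^{\beta/2}\zeta_{km}\psi_m .
\end{aligned} \tag{7}
$$

Here $z_{km}\sim N(0,m^{-\beta})$ and $\zeta_{km}\sim N(0,1)$ are new independent variables, $z_k=(z_{k3},\ldots,z_{k,n+2})^T$, and $v_k\in\mathbb R^n$ and $\eta>0$ are parameters.

The covariance matrix of coefficients $3,\ldots,K$ tends to $\mathrm{diag}\{3^{-\beta},\ldots,(n+2)^{-\beta},0\}$ as $(v_k,\eta)\to0$. Its determinant is $\eta^2\prod_{m=3}^{n+2}m^{-\beta}$. Hence the ratios of its eigenvalues to $3^{-\beta},\ldots,(n+2)^{-\beta},\eta^2$ all tend to one. We can therefore fix $\rho>0$, depending on $n$, such that whenever $\|v_k\|\le\rho$ and $\eta\le\rho$, these eigenvalues occupy positions $3,\ldots,K$ and Condition 1 holds with constant $4$.

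The standardized scores in those positions are an orthogonal transformation of the variables $m^{\beta/2}z_{km}$ and $y_k$. Thus (5) applies, for both signs and all such parameter values.

Give the $v_k$ independent uniform priors on the ball of radius $\rho$. Let $Z_k$ be the $n\times n$ matrix whose rows are the sampled vectors $z_k^T$, and let $Y_k\in\mathbb R^n$ contain the sampled values of $y_k$. The matrix $Z_k$ is almost surely invertible. Observing coefficients $3,\ldots,K$ at node $k$ is then equivalent to observing

$$
Z_k\quad\text{and}\quad v_k+\eta Z_k^{-1}Y_k .
$$

Condition on all variables except the $v_k$. The second vector is a translate of a uniform vector on a fixed ball, and the translation tends to zero with $\eta$. By dominated convergence, replacing it by $v_k$ at every interior node changes the mixture law by an amount that tends to zero in total variation as $\eta\to0$.

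After this replacement the data do not involve the interior variables, so by property (a) they have the same law under both signs. For small $\eta$, the two original mixtures are therefore within distance $1/3$. Since $2^{-\beta}\epsilon^r\ge cn^{-rs}$, the theorem follows. $\square$

Large nuisance dimension and an unknown covariance have been used to conceal dependence in other settings; see Verzelen and Gassiat (2018).

### B.4 Proof of Theorem 4

Use Appendix A.1 with the marginal covariances of $\mathcal P_0$ and with

$$
D=\lceil n^{2/(2rs+1)}\rceil,\qquad K=D+2,\qquad\epsilon=c_1K^{-s},
$$

where $c_1$ is a small constant. Since $rs<1/2$, we have $D/n\to\infty$. Give $u_1,\ldots,u_{r-1}$ independent uniform priors on the unit sphere of $\mathbb R^D$. By (5) and Pinsker's inequality, it suffices to bound the Kullback–Leibler divergence between the two mixtures by $1/8$. We do so in four steps.

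**Step 1: the conditional likelihood.** Let $Y_0,Y_r\in\mathbb R^n$ contain the sampled endpoints. Let $Z_k\in\mathbb R^{n\times D}$ contain standardized scores $3,\ldots,K$ at interior node $k$, and write $Z=(Z_1,\ldots,Z_{r-1})$. The other scores are independent of these and have the same law under both signs.

Let $\mu^\pm$ be the mixture laws of $Z$ given $(Y_0,Y_r)$. By property (a), the divergence between the mixtures is the expectation of $\mathrm{KL}(\mu^-\|\mu^+)$. Define

$$
\Psi(a,\gamma,Z)=\mathbb E_u\exp\Big\{\sum_{k=1}^ra_kY_{k-1}^TY_k+\sum_{k=1}^{r-1}\gamma_kY_k^TY_k\Big\},
\qquad Y_k=Z_ku_k\quad(0<k<r). \tag{8}
$$

Put $a_k^\pm=-J^\pm_{k-1,k}$ and $\gamma_k^\pm=(1-J^\pm_{kk})/2$. Given $u$ and the endpoints, the density of $Z$ relative to standard Gaussian measure is proportional to the exponential in (8). Its normalizing constant does not depend on $u$, and $u$ is independent of the endpoints. Hence

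$$
\ell=\frac{d\mu^-}{d\mu^+}\ \propto\ \frac{\Psi(a^-,\gamma^-,Z)}{\Psi(a^+,\gamma^+,Z)}.
$$

**Step 2: reduction to a gradient.** Both $\ell$ and $\|\nabla_Z\ell\|_F$ are invariant under $Z_k\mapsto Z_kO_k$, for orthogonal matrices $O_k$. Their joint distribution under $\mu^+$ is thus the same as under the plus conditional law with any one fixed value of $u$. That law is Gaussian, with covariance at most $2I$.

For such a Gaussian law, the logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E(\ell\log\ell)\le\mathbb E(\|\nabla\ell\|_F^2/\ell)$ for smooth positive $\ell$ with mean one. Consequently,

$$
\mathrm{KL}(\mu^-\|\mu^+)\le\mathbb E_{\mu^-}\|\nabla_Z\log\ell\|_F^2. \tag{9}
$$

**Step 3: one factor of $\epsilon$ from each edge.** Let $\mathcal A$ be the event that $\|Y_0\|,\|Y_r\|\le2\sqrt n$ and $\|Z_k\|\le3\sqrt D$ for all $k$. Fix data in $\mathcal A$ and a real direction $\dot Z$ of unit Frobenius norm.

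The function $\Psi$ is entire in $(a,\gamma,Z)$. Consider it at $(a,\gamma,Z+\zeta\dot Z)$, for complex parameters with

$$
|a_k|,|\gamma_k|<c_0=1/256,\qquad|\zeta|<\sqrt D .
$$

In the variables $v_k=\sqrt D\,u_k$, the exponent in (8) is $v^TAv/2+w^Tv$. Each perturbed matrix $Z_k+\zeta\dot Z_k$ has $n$ rows and norm at most $4\sqrt D$. Thus $A$ is complex symmetric of rank at most $(r-1)n$, with $\|A\|\le64c_0=1/4$, and $\|w\|\le16c_0\sqrt n$.

Lemma 4 shows that $\Psi$ has no zeros in this domain. Its holomorphic logarithm has real part bounded in modulus by $Cn$. A holomorphic function $f$ on a disc of radius $\rho$ with $|\mathrm{Re}\,f|\le B$ satisfies $|f'(0)|\le2B/\rho$. Hence

$$
\Gamma(a,\gamma)=\partial_\zeta\log\Psi(a,\gamma,Z+\zeta\dot Z)\big|_{\zeta=0}
$$

is holomorphic and bounded by $Cn/\sqrt D$ on the polydisc of radius $c_0$.

Let $a'$ be $a$ with the sign of $a_r$ reversed. For $k<r$, reversing $u_k,\ldots,u_{r-1}$ in (8) reverses exactly $a_k$ and $a_r$, and leaves $\Psi$ unchanged. It follows that $\Gamma(a,\gamma)-\Gamma(a',\gamma)$ vanishes whenever any coordinate of $a$ is zero. Applying the Schwarz lemma in each coordinate gives

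$$
|\Gamma(a,\gamma)-\Gamma(a',\gamma)|\le\frac{Cn}{\sqrt D}\prod_{k=1}^r\frac{|a_k|}{c_0}.
$$

For small $c_1$, the points $(a^\pm,\gamma^\pm)$ lie in the polydisc of radius $c_0/2$, and $|a_k^+|\le2\epsilon$. By property (c), $(a^-,\gamma^-)$ is within $C\epsilon^r$ of $((a^+)',\gamma^+)$. Cauchy's estimate bounds the effect of this displacement on $\Gamma$ by $C\epsilon^rn/\sqrt D$. Taking the supremum over $\dot Z$, we obtain

$$
\|\nabla_Z\log\ell\|_F\le C\epsilon^rn/\sqrt D\qquad\text{on }\mathcal A. \tag{10}
$$

**Step 4: the complement of $\mathcal A$.** For real parameters, $\nabla_Z\log\Psi$ is a weighted average of gradients of the exponent in (8). So, for all data,

$$
\|\nabla_Z\log\ell\|_F\le C\Big(\|Y_0\|+\|Y_r\|+\sum_k\|Z_k\|\Big).
$$

Each of $Y_0$, $Y_r$ and $Z_k$ marginally has independent standard normal entries. The right side therefore has fourth moment at most $CD^2$, and $\mathbb P(\mathcal A^c)\le Ce^{-n/2}$. By (9), (10) and the Cauchy–Schwarz inequality, the divergence between the mixtures is at most

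$$
C\epsilon^{2r}n^2/D+CDe^{-n/4}\le Cc_1^{2r}+Cn^2e^{-n/4},
$$

where $C$ does not depend on $c_1$. This is below $1/8$ for small $c_1$ and large $n$. Finally, $2^{-\beta}\epsilon^r\ge cn^{-2rs/(2rs+1)}$. $\square$

Step 3 borrows an idea from statistical mechanics, where the absence of complex zeros is used to prove decay of correlations (Dobrushin and Shlosman, 1987).

### B.5 Proof of Proposition 1

Take three nodes and put $\epsilon=(n+3)^{-s}/4$. Assign to each of the three pairs of nodes one of the first two scores at each of its endpoints, using every such score once. In both models below, the two scores assigned to a pair have correlation $\epsilon^2$, and the three pairs of scores are independent.

In the first model, generate the correlation for $\{1,3\}$ by a Markov chain with one-step correlation $\epsilon$, whose middle variable belongs to node 2. In the second, generate the correlation for $\{1,2\}$ in this way through node 3. The two graphs are the paths $1,2,3$ and $1,3,2$.

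Define the curves at nodes 2 and 3 by (7). In place of $y_k$, use the middle variable if the node has one, and an independent standard normal variable otherwise. At all other nodes use eigenvalues $m^{-\beta}$ and eigenfunctions $\psi_m$. Conditions 1–4 hold as in Section B.3, and every edge has strength at least $2^{-\beta}\epsilon^2$. The first two scores have the same joint law in both models. The translation argument of Section B.3 therefore makes the two mixtures arbitrarily close. $\square$

### B.6 Lemma 1 and its Proof

Write $\bar P=I-P$ and $\bar P_u=I-P_u$.

**Lemma 1** *Assume Conditions 1 and 2 and maximum degree at most $d$. Fix $j\ne l$ and $0<\epsilon\le1$. Suppose that, for $u=l$ and for every $u$ within distance $r-1$ of $j$,*

$$
\|\bar P_u\Lambda_u^{1/2}\|\le\epsilon,\qquad\|\bar P_uQ_{uv}\|\le\epsilon\quad(v\ne u). \tag{11}
$$

*Then $\|\Lambda_j^{1/2}(Q^P_{jl}-Q_{jl})\Lambda_l^{1/2}\|_F\le C(\epsilon b_{jl}+\epsilon^r)$.*

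**Proof.** Block inversion gives $Q^P=Q-Q\bar P(\bar PQ\bar P)^{-1}\bar PQ$, with the inverse taken on the range of $\bar P$. Let $\iota_l$ embed $\ell^2$ as the $l$th block, and put

$$
Y=(\bar PQ\bar P)^{-1}\bar PQ\,\iota_l\Lambda_l^{1/2},\qquad X=\iota_l\Lambda_l^{1/2}-Y .
$$

Then $QX=Q^P\iota_l\Lambda_l^{1/2}$ and $\bar PQX=0$. The blocks of $X$ satisfy $x_u:=\|X_u\|_F\le C$, and $X_u=\bar P_uX_u$ for $u\ne l$. The operator to be bounded is

$$
\Lambda_j^{1/2}\Big(Q_{jj}X_j+\sum_{v\sim j,\ v\ne l}Q_{jv}X_v-Q_{jl}Y_l\Big). \tag{12}
$$

Let $q_{uv}=\min(\epsilon,\|Q_{uv}\|)$, and interpret empty maxima as zero. If $u\ne l$ is within distance $r-1$ of $j$, then row $u$ of $\bar PQX=0$ and the bound $Q_{uu}\succeq L^{-1}I$ give

$$
x_u\le Ld\max_{v\sim u}q_{uv}x_v . \tag{13}
$$

Put $B=\max_{v\sim j,\,v\ne l}q_{jv}x_v$. If $B>0$, start at a maximizing neighbour and apply (13) repeatedly. Stop when the resulting walk from $j$ reaches $l$ or has $r$ edges. Then $B$ is at most $C$ times the product of the $q_{uv}$ along the walk.

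If the walk has $r$ edges, this product is at most $\epsilon^r$. Otherwise the walk ends at $l$ and has between $2$ and $r-1$ edges. It then contains a path from $j$ to $l$, so one factor is at most $b_{jl}$, and each of the others is at most $\epsilon$. In either case,

$$
B\le C(\epsilon b_{jl}+\epsilon^r).
$$

Since $\|Q_{jv}\bar P_v\|\le q_{jv}$ for $v\sim j$, the middle term of (12) has Hilbert–Schmidt norm at most $CB$.

Next, $QR=I$ and $R_{uu}=I$ imply $Q_{uu}=I-\sum_{v\sim u}Q_{uv}R_{vu}$. By (11),

$$
\|\bar P_uQ_{uu}\Lambda_u^{1/2}\|\le C\epsilon\qquad(u=j,l). \tag{14}
$$

The first term of (12) is therefore at most $C\epsilon x_j$. Moreover $x_j\le C(B+b_{jl})$, by (13) and the inequality $\|Q_{jl}\|\le b_{jl}$.

Finally, row $l$ of $\bar PQX=0$ reads

$$
\bar P_lQ_{ll}Y_l=\bar P_lQ_{ll}\Lambda_l^{1/2}+\sum_{v\sim l}\bar P_lQ_{lv}X_v .
$$

Since $Y_l=\bar P_lY_l$, (11) and (14) give $\|Y_l\|\le C\epsilon$. The last term of (12) is thus at most $\|\Lambda_j^{1/2}\|_F\|Q_{jl}\|\|Y_l\|\le C\epsilon b_{jl}$. $\square$

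### B.7 Lemma 2 and its Proof

**Lemma 2** *Assume Conditions 1–3 with $s\le1/2$, and let $M\ge2$. For each $j$, with probability at least $1-2e^{-M/200}$, we have $\|(I-\widehat P_j)T\|\le CM^{-s}$ simultaneously for $T=\Lambda_j^{1/2}$ and for $T=Q_{jl}$, $l\ne j$.*

**Proof.** The first part follows the analysis of randomized range finding in Halko et al. (2011). Drop the index $j$ and put $k=\lfloor M/2\rfloor$. Let $\Xi$ be the matrix with columns $\xi_1,\ldots,\xi_M$. Split it into its first $k$ rows $\Xi_{(1)}$ and the remaining rows $\Xi_{(2)}$, and split $\Lambda$ accordingly. Standard Gaussian matrix bounds (Davidson and Szarek, 2001; Halko et al., 2011, Section 10) give, with the stated probability,

$$
\sigma_{\min}(\Xi_{(1)})\ge\sqrt M-\sqrt k-\sqrt M/10\ge\sqrt M/6,
$$

$$
\|\Lambda_{(2)}\Xi_{(2)}\|\le\|\Lambda_{(2)}\|_F+2\sqrt M\|\Lambda_{(2)}\|\le C\sqrt M\lambda_k .
$$

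The last inequality uses Condition 1.

For $x\in\mathbb R^k$, the vector $\Lambda\Xi\,\Xi_{(1)}^{\dagger}\Lambda_{(1)}^{-1}x$ belongs to the range of $\widehat P$, where $\dagger$ denotes the pseudoinverse. Its first $k$ coordinates equal $x$, and the rest have norm at most $C\lambda_k\|\Lambda_{(1)}^{-1}x\|$. Hence, for $m\le k$,

$$
\|(I-\widehat P)\Pi_m\|\le C\lambda_k/\lambda_m\le C(m/k)^\beta .
$$

Each $T$ in the statement satisfies $\|T\|\le L$ and $\|(I-\Pi_m)T\|\le Lm^{-s}$. Let $k'$ be the largest power of two not exceeding $k$, and write

$$
T=\Pi_1T+\sum_m(\Pi_{2m}-\Pi_m)T+(I-\Pi_{k'})T,
$$

where $m$ runs over the powers of two with $1\le m<k'$. Since $\beta>s$,

$$
\|(I-\widehat P)T\|\le C\Big\{k^{-\beta}+\sum_m(m/k)^\beta m^{-s}+k^{-s}\Big\}\le Ck^{-s}. \qquad\square
$$

### B.8 Lemma 3 and its Proof

For a real random variable $U$, let $|U|_t$ be its $L^t$ norm conditional on the batch $I_0$.

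**Lemma 3** *Assume Conditions 1 and 2. If $j,l\in S$, $|S|\le2h$, and $t$ is an integer with $2\le t\le N/16$, then*

$$
\big|\,\|\widehat W^S_{jl}-W^S_{jl}\|_F\,\big|_t\le C\sqrt{t/N}.
$$

**Proof.** The estimator (3) is unchanged by invertible linear transformations of the scores at each node. We may therefore take $\mathbf a_{iu}$ to be $\widehat P_u\xi_{iu}$, written in an orthonormal basis of the range of $\widehat P_u$. The precision matrix of $\mathbf a_{iS}$ is then $Q^P$.

The coefficient of $\phi_{jk}\otimes\phi_{lm}$ in $\widehat W^S_{jl}$ is $(\lambda_{jk}\lambda_{lm})^{1/2}x^T\widehat\Theta^Sy$, where

$$
x=\frac1N\sum_{i\in I_2}\xi_{ijk}\mathbf a_{ij},\qquad y=\frac1N\sum_{i\in I_3}\xi_{ilm}\mathbf a_{il},
$$

both padded with zeros. Given $I_0$, the quantities $x$, $y$ and $\widehat\Theta^S$ are independent. If $\bar x$ and $\bar y$ are the conditional means, then $\bar x^TQ^P\bar y$ is entry $(k,m)$ of $Q^P_{jl}$.

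The vector $Nx$ is the product of a standard Gaussian $M\times N$ matrix and a standard Gaussian vector of length $N$. Each factor has norm at most $C\sqrt N$ in $L^{2t}$, so $|\,\|x\|\,|_t\le C$ by the Cauchy–Schwarz inequality. For fixed $v$, Bernstein's inequality gives $|v^T(x-\bar x)|_t\le C\|v\|\sqrt{t/N}$. The same bounds hold for $y$.

Put $\nu=N-M|S|+1\ge N/2$. For fixed $v$, the variable $v^T\widehat\Theta^Sv$ has the distribution of $v^TQ^Pv\,(\nu-2)/\chi^2_\nu$ (Muirhead, 1982, Theorem 3.2.12). Also,

$$
\mathbb E(\chi^2_\nu)^{-2t}=\prod_{i=1}^{2t}(\nu-2i)^{-1}\le(2/\nu)^{2t},\qquad|\chi^2_\nu-\nu+2|_{2t}\le C\sqrt{t\nu}.
$$

The Cauchy–Schwarz inequality and polarization now give $|v^T(\widehat\Theta^S-Q^P)v'|_t\le C\|v\|\|v'\|\sqrt{t/N}$ for fixed $v$ and $v'$.

By independence, each term on the right of

$$
x^T\widehat\Theta^Sy-\bar x^TQ^P\bar y=x^T(\widehat\Theta^S-Q^P)y+(x-\bar x)^TQ^Py+\bar x^TQ^P(y-\bar y)
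$$

has $L^t$ norm at most $C\sqrt{t/N}$, uniformly in $k$ and $m$. Minkowski's inequality in $L^{t/2}$ then bounds the square of the quantity in the lemma by $C(t/N)\sum_{k,m}\lambda_{jk}\lambda_{lm}\le Ct/N$. $\square$

### B.9 Lemma 4 and its Proof

**Lemma 4** *Let $v=(v_1,\ldots,v_H)$, where the $v_k$ are independent and uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Let $n\ge1$. Let $A$ be a complex symmetric matrix with $\|A\|\le1/4$ and rank at most $Hn$, and let $w$ be a complex vector with $\|w\|^2\le n$. There is a constant $C_H$, depending only on $H$, such that for $D\ge C_Hn$,*

$$
e^{-C_Hn}\le\big|\mathbb E\exp(v^TAv/2+w^Tv)\big|\le e^{C_Hn}.
$$

**Proof.** Constants in this proof depend only on $H$. For $t\in\mathbb C^H$ with all $\mathrm{Re}\,t_k>1/2$, put $T=\mathrm{diag}(t_1I_D,\ldots,t_HI_D)$ and

$$
\chi(t)=-\tfrac12\mathrm{tr}\log(I-T^{-1}A)+\tfrac12w^T(T-A)^{-1}w .
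$$

The logarithm is defined by its power series, since $\|T^{-1}A\|\le1/2$. The function $\chi$ is holomorphic, and the assumptions on $A$ and $w$ give $|\chi|\le Cn$. By Cauchy's estimates, its derivatives of order at most three are bounded by $Cn$ wherever all $\mathrm{Re}\,t_k\ge3/4$.

Let $G=(G_1,\ldots,G_H)$ be standard Gaussian in $\mathbb R^{HD}$. For $t_k=1+\mathrm i\tau_k$ with $\tau\in\mathbb R^H$, Gaussian integration gives

$$
\mathbb E\exp\Big\{\tfrac12G^TAG+w^TG-\tfrac{\mathrm i}2\sum_k\tau_k\|G_k\|^2\Big\}=e^{\chi(t)}\prod_kt_k^{-D/2}.
$$

The law of $v$ is that of $G$ given $\|G_k\|^2=D$ for all $k$. By Fourier inversion in these squared norms, the expectation in the lemma equals $\mathcal I(\chi)/\mathcal I(0)$, where

$$
\mathcal I(\chi)=\int_{\mathbb R^H}e^{F(\mathbf 1+\mathrm i\tau)}\,d\tau,\qquad F(t)=\frac D2\sum_k(t_k-1-\log t_k)+\chi(t).
$$

We evaluate this integral at a saddle point. Put $\eta=n/D$. The equations $\nabla F(t)=0$ are equivalent to

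$$
t_k=\{1+2\partial_k\chi(t)/D\}^{-1},\qquad k=1,\ldots,H.
$$

For small $\eta$, the right side maps the closed polydisc of radius $1/4$ about $\mathbf 1$ into the polydisc of radius $C\eta$. Brouwer's theorem gives a critical point $t^*$ with $|t_k^*-1|\le C\eta$. In particular, $|F(t^*)|\le Cn$.

In vertical strips the integrand decays like $\prod_k|t_k|^{-D/2}$, so we may move the contour to $t^*+\mathrm i\mathbb R^H$. Write $F_*(\tau)=F(t^*+\mathrm i\tau)-F(t^*)$. Taylor's theorem gives

$$
F_*(\tau)=-D\|\tau\|^2/4+O\big(n\|\tau\|^2+D\|\tau\|^3\big). \tag{15}
$$

Thus, for a small constant $c_2$ and small $\eta$, we have $\mathrm{Re}\,F_*(\tau)\le-D\|\tau\|^2/8$ when $\|\tau\|\le c_2$.

For all $\tau$, we also have $|t_k^*+\mathrm i\tau_k|/|t_k^*|\ge(1-C\eta)|1+\mathrm i\tau_k|$. Hence

$$
|e^{F_*(\tau)}|\le e^{Cn}(1+\|\tau\|^2)^{-D/4},
$$

and the integral of $|e^{F_*}|$ over $\|\tau\|>c_2$ is at most $Ce^{Cn-cD}$.

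Since $D\ge1/\eta$, the substitution $\tau=\sigma/\sqrt D$, equation (15) and dominated convergence show that

$$
D^{H/2}\int_{\mathbb R^H}e^{F_*(\tau)}\,d\tau\longrightarrow(4\pi)^{H/2}\qquad\text{as }\eta\to0,
$$

uniformly in $n$, $A$ and $w$. The same calculation applies to $\chi=0$, for which the saddle point is $\mathbf 1$ and the saddle value is zero. Therefore

$$
\mathcal I(\chi)/\mathcal I(0)=e^{F(t^*)}\{1+o(1)\}
$$

uniformly as $\eta\to0$. Together with $|F(t^*)|\le Cn$, this proves the lemma. $\square$
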